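# On the Line, Greedy Maximization of Entropy Loses at Most One Bit per Sensor for Gaussian RBF Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Greedy selection is the standard method for maximum entropy sampling in Gaussian processes. Curvature explains its success when the candidates are almost independent. For strongly correlated candidates, the general guarantees allow a loss of order $\log k$ bits for each of the $k$ sensors. We prove that greedy loses at most $k-1$ bits in total whenever the covariance matrix is totally nonnegative. This covers Gaussian RBF kernels on the line for every candidate set, bandwidth and budget. The bound is tight if the prior variance may vary. With white observation noise, the loss is below $1.17$ bits per sensor. For mutual information and the kernel $\exp(-\gamma(x-y)^2)$ on an interval of length $D$, it is at most $2+6\gamma D^2$ bits per sensor. In contrast, Gaussian RBF kernels in $\mathbb{R}^d$ can force an entropy loss of $\Omega(d)$ bits per sensor.

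## 1. Introduction

Suppose that a few gauges must be placed along a river, or that a patient can be tested at only a few of the available times. The quantity of interest is commonly modeled as a Gaussian process, and one looks for the $k$ observations with the largest joint entropy. In practice, they are chosen one at a time, each where the current uncertainty is greatest.

This rule does much better in experiments than the $(1-1/e)$ guarantee for monotone submodular functions suggests. Sharma, Deshpande and Kapoor (2015) asked why. They showed that a Gaussian RBF kernel on well-separated points gives an objective with almost no curvature. In their regime the kernel matrix is close to the identity, so all subsets of size $k$ have nearly the same entropy. The choice matters most when candidates are strongly correlated, and then the curvature can be arbitrarily close to 1. They also asked about other kernels and about mutual information.

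### 1.1. Our results

We answer the entropy question in dimension one, with no condition on separation or bandwidth. The property that we use is *total nonnegativity*: every minor of the kernel matrix is nonnegative. Gaussian, exponential and half-integer Matérn kernels on the line all have it.

Our main result is Theorem 5. For every positive definite, totally nonnegative $K$, the greedy set $S$ and the optimal set $O$ of size $k$ satisfy
$$\det K[O]\le 4^{k-1}\det K[S].$$
Thus greedy loses at most $k-1$ bits. The key step is that any new sensor can replace one of its two neighbors in any design, at a cost of at most one bit beyond the difference of their individual entropies. This property survives conditioning, so the greedy sensors can be inserted into the optimal design one after another.

We also prove the following.

- With white noise of any variance added to such a kernel, greedy loses less than $1.17$ bits per sensor (Theorem 5).
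- On any compact subset of the line, the first $k$ Leja points have a Vandermonde determinant within a factor $2^{k-1}$ of the maximum (Corollary 10).
- For the stationary kernels above, the greedy entropy is at least the optimal entropy at twice the correlation length (Theorem 11).
- For Gaussian RBF kernels on an interval of length $D$, greedy loses at most $2+6\gamma D^2$ bits of mutual information per sensor (Theorem 12).
- The bound $k-1$ is tight when prior variances may differ (Proposition 13). In $\mathbb{R}^d$, the entropy loss can be $\Omega(dk)$ bits (Theorem 14).

We do not prove a constant loss per sensor in fixed dimension $d\ge2$.

### 1.2. Related work

Maximum entropy sampling is NP-hard in general (Ko et al., 1995). Multiplicative guarantees come from submodularity and curvature (Nemhauser et al., 1978; Conforti & Cornuéjols, 1984; Sviridenko et al., 2015). They apply after the matrix is scaled to make entropy monotone, so the resulting additive error depends on its smallest eigenvalue (Sharma et al., 2015; Ipsen & Saibaba, 2026). For mutual information, the guarantee of Krause et al. (2008) requires approximate monotonicity.

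Without spectral assumptions, Çivril and Magdon-Ismail (2009) bound the greedy loss by $\log_2 k!$ bits, and Gollapudi et al. (2023) by $k\log_2(1+\sqrt k)$ bits. Nikolov (2015) obtains a constant loss per sensor by rounding a convex program. Dynamic programming is exact when the covariance or its inverse is tridiagonal (Al-Thani & Lee, 2023; Fampa & Lee, 2026). In kernel interpolation, the greedy rule is called P-greedy and is analyzed through convergence rates (De Marchi et al., 2005; Santin & Haasdonk, 2017).

The polynomial analogue of the greedy rule gives the points of Leja (1957). The standard comparison with optimal (Fekete) points loses a factor $k!$ (Bloom et al., 1992), or $k^{k/2}$ by Hadamard's inequality. In the $p$-adic setting there is no loss (Bhargava, 1997).

Our proofs build on three classical ideas. Erdős and Turán (1940) showed that two adjacent Lagrange polynomials sum to at least 1 between their nodes, and Lemma 7 is a version of this for kernels. Lemma 8 belongs to the family of alternating inequalities of Gantmacher and Krein (2002); see also Fallat and Vishwakarma (2024). Theorem 11 adapts the factor-two argument for farthest-point selection (Gonzalez, 1985).

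### 1.3. Outline

Section 2 collects properties of totally nonnegative kernels, and Section 3 describes the algorithm. Section 4 treats entropy, using two ideas:

- An inequality between the variance inflation factors of neighboring points.
- An exchange argument that compares any design with any sequence of sensors.

Section 5 treats mutual information, and Section 6 gives the lower bounds.

## 2. Totally nonnegative kernels and their properties

Let $K\in\mathbb{R}^{n\times n}$ be symmetric positive definite. We write $K[S,T]$ for the submatrix with rows $S$ and columns $T$, taken in increasing order. We put $K[S]=K[S,S]$ and $\bar S=[n]\setminus S$. An empty determinant equals 1.

The *entropy* objective is $f(S)=\log\det K[S]$. Differential entropy equals $f(S)/2$ plus a multiple of $|S|$, so a difference of $\log4$ in $f$ is one bit.

The covariance of $\bar A$ conditioned on $A$ is $K^A=(K^{-1}[\bar A])^{-1}$. Its diagonal entries are the conditional variances $v(i\mid A)$. For $T\subseteq\bar A$,
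$$\det K[A\cup T]=\det K[A]\,\det K^A[T].$$

**Definition 1.** A *TN kernel* is a symmetric positive definite matrix all of whose minors are nonnegative. We say $K$ is *TN up to signs* if $\Sigma K\Sigma$ is a TN kernel for some diagonal $\Sigma$ with entries $\pm1$.

Such sign changes do not affect principal minors.

**Proposition 1.** Let $x_1<\dots<x_n$ be real, and let $w_1,\dots,w_n>0$ be *amplitudes*. Then $K[i,j]=w_iw_j\varphi(x_i-x_j)$ is a TN kernel when $\varphi(u)$ is $e^{-\gamma u^2}$, $e^{-\gamma|u|}$, or a Matérn covariance of half-integer smoothness.

*Proof.* These functions have positive Fourier transforms, so $K$ is positive definite. They are also Pólya frequency functions, which means that all minors of $(\varphi(x_i-x_j))$ are nonnegative (Schoenberg, 1951; Karlin, 1968). Positive amplitudes preserve both properties. □

**Proposition 2.** If $K$ is TN up to signs, then so are its principal submatrices, its inverse, and every conditional covariance $K^A$.

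*Proof.* The first claim is immediate. The second follows from Jacobi's identity
$$\det K^{-1}[S,T]=(-1)^{\sum S+\sum T}\,\frac{\det K[\bar T,\bar S]}{\det K}.$$
The third follows from the first two. □

Next we show that moving observations away from a point cannot help to predict it.

**Proposition 3.** Let $K$ be a TN kernel, and let $A=\{a_1,\dots,a_m\}$ and $B=\{b_1,\dots,b_m\}$ be sets of size $m$. Suppose that for each $s$, either $y<a_s\le b_s$ or $b_s\le a_s<y$. Then $v(y\mid A)\le v(y\mid B)$.

*Proof.* On each side of $y$, match the elements of $A$ and $B$ in sorted order. This preserves the hypothesis. Replace the $a$'s by the $b$'s from the outermost inward, so that no two current elements coincide.

Consider a replacement of $a$ by $b\ne a$, and let $C$ be the rest of the current set. Let $r$ denote absolute correlations in $K^C$. By Proposition 2, the $2\times2$ minor with rows $\{y,a\}$ and columns $\{a,b\}$ gives $r_{yb}\le r_{ya}r_{ab}\le r_{ya}$. Hence
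$$v(y\mid C\cup\{a\})=v(y\mid C)(1-r_{ya}^2)\le v(y\mid C)(1-r_{yb}^2)=v(y\mid C\cup\{b\}).\qquad\square$$

For a finite set $Y=\{y_1,\dots,y_m\}$ of reals, let $V(Y)=\prod_{i<j}|y_i-y_j|$ and $V_w(Y)=V(Y)\prod_i w(y_i)$. We identify indices with their points when convenient.

**Proposition 4.** Let $Y$ consist of $m$ points in an interval of length $D$. Then
$$\det\big(e^{-\gamma(y_i-y_j)^2}\big)=c_m\,V(Y)^2\,e^{\eta(Y)},\qquad c_m=\frac{(2\gamma)^{m(m-1)/2}}{\prod_{j<m}j!},$$
where $-\gamma D^2m\le\eta(Y)\le0$. Replacing one point by another in the same interval changes $\eta$ by at most $2\gamma D^2$.

*Proof.* Let $U$ be a Haar random $m\times m$ unitary matrix. The formula of Harish-Chandra (1957) and Itzykson and Zuber (1980) states that
$$\det\big(e^{2\gamma y_iy_j}\big)=c_mV(Y)^2\;\mathbb{E}\exp\Big(2\gamma\sum_{i,j}|U_{ij}|^2y_iy_j\Big).$$
Multiply by $\exp(-2\gamma\sum_i y_i^2)$. Since $(|U_{ij}|^2)$ is doubly stochastic, we get the claimed identity with
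$$e^{\eta(Y)}=\mathbb{E}\exp\Big(-\gamma\sum_{i,j}|U_{ij}|^2(y_i-y_j)^2\Big).$$
The exponent lies in $[-\gamma D^2m,0]$. Moving one point affects one row and one column, each of total weight 1. □

## 3. Greedy algorithm and its variants

**Algorithm 1** Greedy$(f,k)$

> $S_0\leftarrow\emptyset$
> **for** $t=1$ to $k$ **do**
>   choose $i_t\notin S_{t-1}$ maximizing $f(S_{t-1}\cup\{i_t\})$
>   $S_t\leftarrow S_{t-1}\cup\{i_t\}$
> **end for**
> **return** $S=S_k$

Ties are broken arbitrarily, and the algorithm takes $k$ steps even if some gains are negative. For entropy, step $t$ maximizes $v(i\mid S_{t-1})$, and
$$\det K[S]=\prod_{t=1}^k v(i_t\mid S_{t-1}).\tag{1}$$

Lazy evaluation produces a valid run of the same algorithm. If each step only attains a fraction $\alpha$ of the largest variance, the proof of Theorem 5(a) applies with an extra loss of $k\log(1/\alpha)$.

## 4. Greedy maximization of entropy

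Throughout, $O$ denotes an optimal set of size $k$ for the objective under discussion.

**Theorem 5.** Let $K\in\mathbb{R}^{n\times n}$ be a TN kernel and $1\le k\le n$.

(a) Greedy$(f,k)$ on $f(S)=\log\det K[S]$ outputs $S$ with
$$f(S)\ge f(O)-(k-1)\log4.$$

(b) For any $\sigma>0$, Greedy$(g,k)$ on $g(S)=\log\det(I+\sigma^{-2}K[S])$ outputs $S$ with
$$g(S)\ge g(O)-k\log5.$$

*Proof.* Let $i_1,\dots,i_k$ be any distinct indices, and let $S_t=\{i_1,\dots,i_t\}$. By Lemma 6 below, every set $T$ of size $m$, with $1\le m\le k$, satisfies
$$\det K[T]\le4^{m-1}\prod_{t=1}^m\ \max_{j\notin S_{t-1}}v(j\mid S_{t-1}).\tag{2}$$
Part (a) follows from (1) by taking $T=O$ and the greedy sequence.

For (b), the algorithm makes the same choices as greedy entropy maximization for $M=K+\sigma^2I$. Let $p_t$ be the conditional variance under $M$ chosen at step $t$, so that $\det M[S]=\prod_t p_t$.

A conditional variance is the minimum of a quadratic form over an affine set, so it is monotone in the positive semidefinite order. Since $M\succeq K$ and $M\succeq\sigma^2I$, we have
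$$\max_{j\notin S_{t-1}}v(j\mid S_{t-1})\le p_t\qquad\text{and}\qquad\sigma^2\le p_t.$$
Apply (2) to this sequence and to each nonempty $T\subseteq O$. This gives
$$\begin{aligned}
\det M[O]&=\sum_{T\subseteq O}\sigma^{2(k-|T|)}\det K[T]\\
&\le\sum_{m=0}^k\binom km4^m\sigma^{2(k-m)}\prod_{t\le m}p_t\\
&\le5^k\det M[S].\qquad\square
\end{aligned}$$

Neither bound depends on $n$, the spectrum, or the noise level. If the optimal design gains $b$ bits of information per sensor, part (b) gives an approximation ratio of at least $1-1.17/b$.

### 4.1. Exchanging sensors

The next lemma makes no greedy assumption on the sequence. This is what allowed us to apply it to the noisy run.

**Lemma 6.** Let $K$ be TN up to signs, let $i_1,\dots,i_{k-1}$ be distinct indices, and let $S_t=\{i_1,\dots,i_t\}$. Every set $Z$ of size $k\ge1$ has an enumeration $z_1,\dots,z_k$ with $z_t\notin S_{t-1}$ and
$$\det K[Z]\le4^{k-1}\prod_{t=1}^k v(z_t\mid S_{t-1}).$$

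*Proof.* We use induction on $k$. The case $k=1$ is an equality. For $k\ge2$, put $i=i_1$. We claim that some $z\in Z$ satisfies $i\notin Z\setminus\{z\}$ and
$$\det K[Z]\le4\,K[z,z]\,\det K^{\{i\}}[Z\setminus\{z\}].\tag{3}$$

If $i\in Z$, take $z=i$. Then (3) holds even without the factor 4.

Otherwise, let $W=Z\cup\{i\}$. For $y\in W$, define $s_y>0$ by
$$s_y^2=K[y,y]\,(K[W]^{-1})_{yy}=\frac{K[y,y]\,\det K[W\setminus\{y\}]}{\det K[W]}.$$
By Lemma 7 applied to $K[W]$, some neighbor $z$ of $i$ in $W$ has $s_i\le2s_z$. Therefore
$$K[i,i]\det K[Z]\le4K[z,z]\det K[W\setminus\{z\}]=4K[z,z]\,K[i,i]\det K^{\{i\}}[Z\setminus\{z\}],$$
which is (3).

Set $z_1=z$. By Proposition 2, $K^{\{i\}}$ is TN up to signs. Apply the induction hypothesis to this matrix, the set $Z\setminus\{z\}$, and the sequence $i_2,\dots,i_{k-1}$. □

### 4.2. Variance inflation at neighboring points

The quantity $K[i,i]\,K^{-1}[i,i]\ge1$ is the *variance inflation factor* of point $i$. It is the ratio of the prior variance of $i$ to its variance given all other points. It can be arbitrarily large, but it cannot be much larger at one point than at both of its neighbors.

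**Lemma 7.** Let $K\in\mathbb{R}^{m\times m}$ be TN up to signs, with $m\ge2$. Put $s_i=\sqrt{K[i,i]\,K^{-1}[i,i]}$ and $s_0=s_{m+1}=0$. Then
$$s_i\le s_{i-1}+s_{i+1}\qquad\text{for all }i\in[m].$$

*Proof.* Sign changes do not affect the $s_i$, so assume that $K$ is a TN kernel. If $s_i=1$, the claim holds because $i$ has a neighbor $j\in[m]$, and $s_j\ge1$. So assume $s_i>1$.

Let $Q=K^{-1}$ and $R_j=K[i,j]\,Q[j,i]$, with $R_0=R_{m+1}=0$. Then $\sum_jR_j=1$ and $R_i=s_i^2$. Lemma 8 shows that the terms with $|j-i|\ge2$ have a nonnegative sum. Hence
$$s_i^2-1\le|R_{i-1}|+|R_{i+1}|.\tag{4}$$

Fix $j\in[m]$ with $j\ne i$, and define
$$\rho=\frac{K[i,j]}{\sqrt{K[i,i]K[j,j]}},\qquad\hat\rho=\frac{Q[i,j]}{\sqrt{Q[i,i]Q[j,j]}}.$$
The variance of $i$ given all other points is at most its variance given $j$ alone. That is, $1/Q[i,i]\le K[i,i](1-\rho^2)$, or $\rho^2\le1-s_i^{-2}$. Exchanging the roles of $K$ and $Q$ gives $\hat\rho^2\le1-s_i^{-2}$. Thus
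$$|R_j|=s_is_j|\rho\hat\rho|\le\frac{s_j}{s_i}\,(s_i^2-1).$$
Substitute this into (4) and divide by $s_i^2-1$. □

**Lemma 8.** For a TN kernel $K\in\mathbb{R}^{m\times m}$ and any $i\in[m]$,
$$\sum_{j\ge i+2}K[i,j]\,K^{-1}[j,i]\ge0\qquad\text{and}\qquad\sum_{j\le i-2}K[i,j]\,K^{-1}[j,i]\ge0.$$

*Proof.* Reversing the order of both rows and columns preserves total nonnegativity, so it suffices to prove the first inequality. Assume $p=i+2\le m$, since otherwise the sum is empty. Let $T=\{p,\dots,m\}$, and let $\Pi$ be the coordinate projection onto $T$. The sum equals $(K\Pi K^{-1})[i,i]$.

A nonsingular totally nonnegative matrix has an $LU$ factorization with totally nonnegative triangular factors (Cryer, 1976; Ando, 1987). Write $K=LU$ in this way. In block form with respect to $(\bar T,T)$,
$$U\Pi U^{-1}=\begin{pmatrix}0&W\\0&I\end{pmatrix},\qquad W=U[\bar T,T]\,U[T]^{-1}.$$
Row $i$ of $L$ is supported on indices $j\le i$, so
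$$(K\Pi K^{-1})[i,i]=\sum_{j\le i}\ \sum_{q\in T}L[i,j]\;W[j,q]\;L^{-1}[q,i].$$

By Cramer's rule, $W[j,q]\det U[T]$ is the determinant of $U[T]$ with row $q$ replaced by $U[j,T]$. Moving that row to the top gives
$$W[j,q]=(-1)^{q-p}\,\frac{\det U[\{j\}\cup(T\setminus\{q\}),\,T]}{\det U[T]}.$$
So $(-1)^{q-p}W[j,q]\ge0$. The cofactor formula gives $(-1)^{q-i}L^{-1}[q,i]\ge0$. Since $p-i$ is even and $L[i,j]\ge0$, every term of the double sum is nonnegative. □

### 4.3. Prediction error, Leja points, and correlation length

Lemma 6 also compares greedy with every other sequential design in terms of worst-case prediction error.

**Corollary 9.** For a TN kernel and $k\le n$, let $P_t$ be the largest posterior standard deviation after $t$ greedy observations. Let $P'_t$ be the same quantity for any other sequence of distinct observations. Then
$$\prod_{t=0}^{k-1}P_t\le2^{k-1}\prod_{t=0}^{k-1}P'_t.$$

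*Proof.* Apply (2) to the other sequence, with $T$ the greedy set, and use (1). □

For a compact set $E\subset\mathbb{R}$ and a continuous weight $w>0$, *Leja points* are defined by letting $\xi_t$ maximize $w(y)\prod_{s<t}|y-\xi_s|$ over $E$.

**Corollary 10.** For any distinct reals $\xi_1,\dots,\xi_{k-1}$, every set $Z$ of $k$ reals has an enumeration with
$$V(Z)\le2^{k-1}\prod_{t=1}^k\prod_{s<t}|z_t-\xi_s|.\tag{5}$$
In particular, Leja points satisfy $V_w(Z)\le2^{k-1}V_w(\{\xi_1,\dots,\xi_k\})$ for every $Z\subseteq E$ of size $k$.

*Proof.* Apply Lemma 6 to the Gaussian RBF kernel on these points, and let $\gamma\to0$ along a sequence on which the enumeration is constant. By Proposition 4,
$$\det K[Z]\sim c_kV(Z)^2,\qquad v(z_t\mid\xi_1,\dots,\xi_{t-1})\sim\frac{c_t}{c_{t-1}}\prod_{s<t}|z_t-\xi_s|^2.$$
The constants cancel, which gives (5). For the last claim, multiply (5) by $\prod_t w(z_t)$ and use the definition of $\xi_t$. □

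For weakly correlated candidates, one bit per sensor is pessimistic. The next bound has no additive term.

**Theorem 11.** Let $\varphi$ be as in Proposition 1, and put $K[i,j]=\varphi(x_i-x_j)$ and $K'[i,j]=\varphi((x_i-x_j)/2)$. The greedy set $S$ for $K$ satisfies
$$\det K[S]\ge\max_{|Z|=k}\det K'[Z].$$

*Proof.* Let $\xi_1,\dots,\xi_k$ be the greedy points. Enumerate $Z$ by letting $z_t$ be a nearest point to $\xi_t$ among those not yet used.

For $s<t$ we have $|\xi_s-z_s|\le|\xi_s-z_t|$. So $\xi_s\ne z_t$, and the midpoint $(z_s+z_t)/2$ lies between $z_t$ and $\xi_s$. Apply Proposition 3 to the kernel $\varphi$ on the candidates together with these midpoints. It gives
$$v(\xi_t\mid S_{t-1})\ge v(z_t\mid S_{t-1})\ge v\big(z_t\mid\{(z_s+z_t)/2:s<t\}\big).$$
The map $y\mapsto(y+z_t)/2$ halves distances and fixes $z_t$. So the last quantity is the variance of $z_t$ given $z_1,\dots,z_{t-1}$ under $K'$. Multiply over $t$. □

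The factor 2 is tight for the candidates $\{-1,0,1\}$ with $k=2$, when greedy starts at 0.

## 5. Extending to mutual information

Let $F(S)=f(S)+f(\bar S)-f([n])$, which is twice the mutual information between $S$ and $\bar S$. This function need not be monotone even on small sets. If two correlated points are far from all others, selecting both is worse than selecting one. Our argument does not use monotonicity.

**Theorem 12.** Let $K[i,j]=\exp(-\gamma(x_i-x_j)^2)$, for distinct points in an interval of length $D$. For $1\le k<n$, Greedy$(F,k)$ outputs $S$ with
$$F(S)\ge F(O)-(k-1)\log16-8\gamma D^2k.$$
If $\gamma D^2$ is bounded and $k\le n/2$, then $F(S)/F(O)\ge1-O(1/(n\log n))$, uniformly over candidate sets.

*Proof.* Put $w(x_i)=\prod_{j\ne i}|x_i-x_j|^{-1/2}$. For every $T\subseteq[n]$,
$$V(\bar T)=V([n])\,V(T)\prod_{i\in T}w(x_i)^2.$$
By Proposition 4, we can therefore write
$$F(T)=C_{|T|}+4\log V_w(T)+\theta(T),\qquad\theta(T)=\eta(T)+\eta(\bar T),$$
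where $C_{|T|}$ depends on $T$ only through its size. Exchanging one element of $T$ changes $\theta$ by at most $4\gamma D^2$.

Let $\xi_1,\dots,\xi_k$ be the greedy points. At step $t$, every candidate $z$ then satisfies
$$w(z)\prod_{s<t}|z-\xi_s|\le e^{\gamma D^2}\,w(\xi_t)\prod_{s<t}|\xi_t-\xi_s|.$$
Combining this with (5) gives $V_w(O)\le2^{k-1}e^{\gamma D^2k}V_w(S)$. Also $\theta(O)\le\theta(S)+4\gamma D^2k$, because at most $k$ exchanges turn $S$ into $O$. These two inequalities prove the first claim.

For the second claim, note that
$$\frac{c_kc_{n-k}}{c_n}=(2\gamma)^{-k(n-k)}\prod_{j=0}^{k-1}\frac{(n-k+j)!}{j!}\ge\Big(\frac{n-k}{2e\gamma}\Big)^{k(n-k)}.$$
Every distance between $O$ and $\bar O$ is at most $D$. So Proposition 4 gives
$$F(O)\ge k(n-k)\log\frac{n-k}{2e\gamma D^2}-\gamma D^2n.$$
This is $\Omega(kn\log n)$ under the stated conditions, whereas the loss is $O(k)$. □

## 6. Worst-case instances

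### 6.1. Tightness on the line

**Proposition 13.** Let $\epsilon>0$.

(a) For every $k\ge2$, there is a Gaussian RBF kernel on the line, with varying amplitudes, on which Greedy$(f,k)$ loses at least $k-1-\epsilon$ bits.

(b) For every $\gamma>0$ and every even $k\ge4$, there is a candidate set on the line, with unit amplitudes, on which some run of Greedy$(f,k)$ loses at least $k/2-1-\epsilon$ bits.

*Proof.* (a) Let $R$ be large. The candidates are $0$ and the points $a_t=R^t$ and $b_t=2R^t$ for $1\le t<k$. Their amplitudes are
$$w(0)=1+\frac1R,\qquad w(a_t)=\Big(1+\frac2R\Big)\prod_{s<t}\frac{a_s}{a_t-a_s},\qquad w(b_t)=\prod_{s<t}\frac{a_s}{b_t-a_s}.$$

Suppose $a_1,\dots,a_{r-1}$ have been chosen, and consider the score $w(y)\prod_{s<r}(|y-a_s|/a_s)$. It equals $1+2/R$ at $a_r$ when $r<k$, and $1+1/R$ at $0$. It is at most 1 at every other candidate. So the Leja points are $a_1,\dots,a_{k-1},0$, with no ties. By Proposition 4, greedy makes the same choices when $\gamma$ is small enough.

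As $R\to\infty$,
$$V_w(\{a_1,\dots,a_{k-1},0\})\sim\prod_{t<k}\prod_{s\le t}a_s,\qquad V_w(\{0,b_1,\dots,b_{k-1}\})\sim2^{k-1}\prod_{t<k}\prod_{s\le t}a_s.$$
Taking $R$ large and then $\gamma$ small makes the ratio of determinants arbitrarily close to $4^{k-1}$.

(b) Write $k=2m-2$. Run greedy on the whole interval $[0,1]$ from $\xi_1=0$. Then $\xi_2=1$, and $\xi_3,\dots,\xi_m$ are interior points. Take as candidates these $m$ points together with $\xi_i\pm\delta$ for $i\ge3$, where $\delta$ is small. Greedy may again start with $\xi_1,\dots,\xi_m$.

Let $\Delta$ be the covariance determinant of the values of the process at all $\xi_i$ and its derivatives at the interior ones. It is positive because the spectral density is positive. A point $\xi_i\pm\delta$ therefore has conditional variance of order $\delta^2$ until its partner is chosen, and $o(\delta^2)$ afterwards. So greedy next takes one point from each pair, and its determinant is $\delta^{2(m-2)}(\Delta+o(1))$.

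The set consisting of $0$, $1$ and all the pairs also has size $k$. Its determinant is $(2\delta)^{2(m-2)}(\Delta+o(1))$. The loss tends to $m-2$ bits as $\delta\to0$. □

### 6.2. Dependence on the dimension

Losses in different coordinates can add up, even with unit amplitudes.

**Theorem 14.** For every $d\ge4$, there are a finite set in $\mathbb{R}^d$ and a budget $k\le3^d$ such that every run of Greedy$(f,k)$ for the kernel $\exp(-\|x-y\|^2)$ loses at least $dk/126$ bits.

*Proof.* Put $m=d-1$ and $j=\lfloor m/3\rfloor\ge d/6$. We first build an instance with amplitudes in $\mathbb{R}^m$, and then use the last coordinate to remove them.

*One coordinate.* Let $0<\beta<1$. Let $B_h$ be the Gaussian kernel on the points $0,h,-h$, labeled $0,1,2$, with amplitudes $1,\beta,\beta^2$. Write $B_h=L\Lambda L^T$ with $L$ unit lower triangular and $\Lambda$ diagonal. As $h\to0$, the entries of $L$ below the diagonal tend to $\beta,\beta^2,-\beta$, and
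$$(\Lambda_0,\Lambda_1,\Lambda_2)\sim(1,\ 2\beta^2h^2,\ 8\beta^4h^4).$$
In the order $1,2,0$, the successive conditional variances are instead
$$(\Lambda'_0,\Lambda'_1,\Lambda'_2)\sim(\beta^2,\ 8\beta^4h^2,\ 2h^4).$$

*The product.* Let $\alpha_i=1+3^{-i}$ and $B=\bigotimes_{i=1}^mB_{h^{\alpha_i}}$. This is a Gaussian kernel with amplitudes on points of $\mathbb{R}^m$, indexed by $a\in\{0,1,2\}^m$.

Order the indices by $\langle a,\alpha\rangle$. These numbers are distinct, and indices with smaller $|a|=\sum_i a_i$ come first. Tensoring the factorizations gives $B=L\Lambda L^T$, where $L$ is unit lower triangular in this order. Its off-diagonal entries are at most $\beta+o(1)$ in absolute value, and $\Lambda_a$ has order $h^{2\langle a,\alpha\rangle}$.

Given all predecessors of $a$, the variance of $a$ is $\Lambda_a$. The variance of a later index $b$ is
$$\sum_{a'\text{ not before }a}L[b,a']^2\Lambda_{a'}\le(\beta^2+o(1))\Lambda_a.$$
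So for small $h$, greedy follows this order with no ties. After $|J|$ steps it has selected $J=\{a:|a|\le j\}$.

Let $J'$ be obtained from $J$ by the relabeling $0\mapsto1$, $1\mapsto2$, $2\mapsto0$ in every coordinate. Since $J$ is closed under decreasing coordinates, the two tensor factorizations give
$$\det B[J]=\prod_{a\in J}\Lambda_a,\qquad\det B[J']=\prod_{a\in J}\Lambda'_a.$$
Let $N_c$ count the pairs $(a,i)$ with $a\in J$ and $a_i=c$. As $h\to0$ and then $\beta\to1$, the ratio $\det B[J']/\det B[J]$ tends to $4^{N_1-N_2}$.

*Counting.* Let $n_l$ be the number of indices with $|a|=l$. Let $M_l$ count the pairs $(a,i)$ with $|a|=l$ and $a_i=1$. Lowering a 2 to a 1 shows that $N_1-N_2=M_j$. Raising a 0 to a 1 shows that
$$(m-l)\,n_{l-1}\le M_l\le l\,n_l.$$
Hence $n_{l-1}\le n_l/2$ for $1\le l\le j$, and so $|J|\le2n_j$.

An index at level $j$ can be lowered in at least $j/2$ coordinates, and one at level $j-1$ can be raised in at most $m$. Thus $m\,n_{j-1}\ge j\,n_j/2$, and
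$$N_1-N_2\ge\frac{2m}{3}\,n_{j-1}\ge\frac{j\,n_j}{3}\ge\frac{j|J|}{6}.$$
Fix $\beta$ and $h$ so that greedy selects $J$ with no ties, and $J'$ beats $J$ by more than $j|J|/7$ bits.

*Removing the amplitudes.* Keep only the points $P=J\cup J'$. Let $w_p$ be their amplitudes, and let $G$ be their Gaussian kernel with unit amplitudes. In $\mathbb{R}^d$, take the candidates $(p,0)$ and $(p,\delta w_p)$ for $p\in P$, all with unit amplitude.

On the hyperplane where the last coordinate is zero, the derivative of the process in that coordinate has covariance $2G$ and is independent of the values. Suppose a design meets the pairs over $A\subseteq P$ and contains both points of the pairs over $T\subseteq A$. Taking differences within pairs shows that, as $\delta\to0$, its determinant is
$$(2\delta^2)^{|T|}\,\det G[A]\,\det B[T]\,(1+o(1)).$$

For small $\delta$, greedy therefore first takes one point from every pair. It then follows the greedy order for $B$. With $k=|P|+|J|\le3|J|\le3^d$, it ends with $T=J$. The design with $A=P$ and $T=J'$ has the same size, and is better by more than
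$$\frac{j|J|}{7}\ge\frac{jk}{21}\ge\frac{dk}{126}$$
bits. □

Since $k\le3^d$, this loss is $\Omega(k\log k)$. So when the dimension is unrestricted, the general bound is tight up to a constant factor even for Gaussian RBF kernels.

## 7. Conclusion and Future Work

For totally nonnegative kernels, including Gaussian RBF kernels on the line, greedy entropy maximization is within one bit per sensor of the optimum however strongly the candidates are correlated. The reason is an exchange inequality between neighbors that is preserved by conditioning.

The main open question is whether, for Gaussian RBF kernels on arbitrary finite subsets of $\mathbb{R}^d$, the loss per sensor is bounded by a function of $d$ alone. By Theorem 14, such a function must grow at least linearly. On the line, the worst-case loss for unit amplitudes lies between one half and one bit per sensor. We also do not know whether the term $\gamma D^2$ in Theorem 12 is necessary.
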